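# Convex Averages of Weakly Convex Losses on Many Workers Take Θ(ε^{-5/4}) Proximal Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual-free SDCA and its asynchronous variant allow non-convex losses as long as their average is convex. We determine what this freedom costs in communication when there are many workers and the dimension is high. Each of $K$ workers has proximal access to a $G$-Lipschitz, $\ell$-weakly convex loss, and the average loss is convex with a minimizer of norm at most $R$. For convex losses, accuracy $\varepsilon$ is known to take $\Theta(GR/\varepsilon)$ rounds. Put $\kappa=1+2\ell R^2/\varepsilon$. If $\varepsilon\le GR$, $\kappa$ exceeds an absolute constant and $K\ge\sqrt\kappa\ln^2\kappa$, we prove that the optimal number of rounds is
$$\Theta\Big(\min\Big\{\frac{GR}{\varepsilon}\,\kappa^{1/4},\ \frac{G^2R^2}{\varepsilon^2}\Big\}\Big).$$
For $G=R=\ell=1$ this is $\Theta(\varepsilon^{-5/4})$. The upper bound uses randomization and holds for every $K$ and every dimension. The lower bound covers all randomized algorithms, including those that make many local oracle calls between communications. We also obtain the corresponding bounds for smooth losses, for $\ell_2$ regularization and for delayed messages.

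## 1 Introduction

The subject of this paper is the problem
$$\min_{w\in\mathbb R^d}P(w)=\frac1K\sum_{k=1}^K\phi_k(w)+\frac\lambda2\|w\|^2,\qquad\lambda\ge0,\tag{1}$$
where worker $k$ of a star network holds the loss $\phi_k$. Dual methods such as SDCA [18] and CoCoA [9] let each worker solve a subproblem involving its own loss, usually a proximal step. For convex Lipschitz losses such steps give a large gain. The optimal number of communication rounds falls from order $\varepsilon^{-2}$, with one subgradient per worker and round, to order $\varepsilon^{-1}$ [2, 16, 20]. The analogous result for the total number of oracle calls is in [19].

Shalev-Shwartz [17] showed that a version of SDCA needs only the average loss to be convex. Huo and Huang [8] proposed an asynchronous version for star networks. The number of gradient evaluations needed in this setting is studied further in [1, 21]. These works assume smooth losses, and for sufficiently smooth losses non-convexity costs no extra rounds, since accelerated gradient descent uses only the average. The $\varepsilon^{-1}$ rate is different: its proofs use duality or Moreau smoothing of each loss, and both require individual convexity. The splitting results of [6, 7] allow a weakly convex term when the strong convexity of another term offsets it. We do not assume such an offset.

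We ask whether the $\varepsilon^{-1}$ rate survives when the losses are only weakly convex and their average is convex. With many workers it does not, although most of the gain over subgradients remains. For unit Lipschitz constant and radius, and in high dimension, the picture is as follows.

| Losses (convex average) | Oracle | Optimal number of rounds |
|---|---|---|
| convex | one subgradient per round | $\Theta(\varepsilon^{-2})$ [13, 20] |
| convex | proximal | $\Theta(\varepsilon^{-1})$ [2, 20] |
| $1$-weakly convex, $K\gtrsim\varepsilon^{-1/2}\ln^2(1/\varepsilon)$ | proximal | $\Theta(\varepsilon^{-5/4})$, Theorems 1 and 2 |

To our knowledge, neither bound in the last row was known.

The upper bound combines known tools. We accelerate on the Moreau envelope of $P$, in the spirit of [12]. Duality is valid for the resulting subproblems, and we solve them by accelerated dual ascent with primal averaging [15]. We remove the bias of these inexact solutions by multilevel randomization [4]. Asi et al. [3] introduced this use of multilevel randomization, with stochastic gradient descent as the inner method.

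The lower bound is the main contribution. It nests the alternating chains of [2, 19] inside Nemirovski's maximum function [13], and hides them by a random rotation as in [5, 19, 20]. The new step is to give every worker concave pieces that conceal later chains, arranged so that the average is exactly convex.

Our lower bound concerns oracle access and places no limit on message length. For a fixed small $K$, such as $K=2$, it gives only order $\varepsilon^{-1}$, and the optimal rate in that case remains open.

## 2 Debiased Dual Ascent Method

A function $\phi$ is *$\ell$-weakly convex* if $\phi+\frac\ell2\|\cdot\|^2$ is convex. An *oracle call* by worker $k$ specifies $c\in\mathbb R^d$ and $\beta\in(\ell,\infty]$. It returns
$$x=\arg\min_w\Big\{\phi_k(w)+\frac\beta2\|w-c\|^2\Big\},\tag{2}$$
together with the value and a subgradient of $\phi_k$ at $x$. The choice $\beta=\infty$ means $x=c$. The condition $\beta>\ell$ makes (2) strongly convex.

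A *$(T,Q)$-algorithm* runs for $T$ rounds. In each round every worker makes at most $Q$ adaptive calls to its own oracle, after which all answers are shared. Queries and the output $\hat w$ may be arbitrary measurable functions of the available answers and of shared random bits.

Our method has $Q=1$. It uses the following accelerated recursion [11, 15] on two levels. Given $\Lambda>0$ and $x_0=v_0$, put $a_s=s/(4\Lambda)$ and $A_s=s(s+1)/(8\Lambda)$, and iterate
$$u_s=\frac{A_{s-1}x_{s-1}+a_sv_{s-1}}{A_s},\qquad v_s=v_{s-1}-a_sg_s,\qquad x_s=\frac{A_{s-1}x_{s-1}+a_sv_s}{A_s},\tag{3}$$
where $g_s$ is a gradient estimate at $u_s$. The parameters of the method are
$$\kappa=1+\frac{2\ell R^2}{\varepsilon},\qquad\rho=\frac{\kappa\varepsilon}{R^2},\qquad S=\lceil4\sqrt\kappa\rceil,\qquad m=\Big\lceil16G\sqrt{S/(\rho\varepsilon)}\Big\rceil,\qquad\pi_j=2\cdot3^{-j}\ \ (j\ge1).$$

### Algorithm 1 (Worker $k$)

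1. Pull $c$ and $\alpha_k$ from the server.
2. With one oracle call, compute $w_k=\arg\min_w\{\phi_k(w)+\frac\lambda2\|w\|^2+\frac\rho2\|w-c\|^2+\langle\alpha_k,w\rangle\}$.
3. Push $w_k$ to the server.

### Algorithm 2 (Server)

*Procedure* $\mathrm{Solve}(c,n)$. Run $n$ steps of (3) on $K$-tuples of vectors, starting from $0$, with $\Lambda=2/\rho$. In step $s$, send $c$ and $\alpha_k=(u_s)_k$ to worker $k$ and receive $w_k^s$. Set $\bar w^s=\frac1K\sum_kw_k^s$ and $(g_s)_k=\bar w^s-w_k^s$. Return $\sum_{s\le n}a_s\bar w^s/A_n$.

*Main loop.*

1. Draw $J_1,\dots,J_S$ independently from $\pi$. Redraw the whole sequence until $\sum_s2^{J_s}\le8S$.
2. Run $S$ steps of (3) in $\mathbb R^d$, starting from $0$, with $\Lambda=\rho$. In step $s$, write $J=J_s$ and $g^{(n)}=\rho\,(u_s-\mathrm{Solve}(u_s,n))$, and use
$$g_s=g^{(m)}+\big(g^{(2^Jm)}-g^{(2^{J-1}m)}\big)/\pi_J.$$
One run of $2^Jm$ rounds provides all three vectors.
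3. Output $\hat w=\mathrm{Solve}(x_S,m)$.

## 3 Convergence Analysis

We state the upper bound, then the lower bound, and then two consequences. The proofs are in the appendices. All constants hidden in $O$, $\Omega$ and $\Theta$ are absolute.

### 3.1 Upper Bound

**Assumption 1** Problem (1) has the following properties.

- Each $\phi_k$ is $G$-Lipschitz and $\ell$-weakly convex.
- Each $\phi_k$ has an $L$-Lipschitz gradient. We allow $L=\infty$, which imposes no differentiability.
- The average $\frac1K\sum_k\phi_k$ is convex.
- $P$ has a minimizer $w^*$ with $\|w^*\|\le R$.

Define
$$T^*=\min\Big\{\sqrt{\frac{LR^2}{\varepsilon}},\ \ \frac{GR}{\varepsilon}\,\kappa^{1/4},\ \ \frac{G^2R^2}{\varepsilon^2}\Big\}.$$

**Theorem 1** Under Assumption 1, for all $K$, $d$ and $\varepsilon>0$, Algorithm 2 achieves $\mathbb E\,P(\hat w)-P(w^*)\le\varepsilon$ in at most
$$9mS=O\Big(\frac{GR}{\varepsilon}\,\kappa^{1/4}+\sqrt\kappa\Big)$$
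rounds. For $\lambda=0$, the best of Algorithm 2, accelerated gradient descent and the subgradient method uses $O(1+T^*)$ rounds.

### 3.2 Lower Bound

**Theorem 2** There are absolute constants $c_0,C_0>0$ with the following property. Let $K\ge2$, $\ell R^2\ge C_0\varepsilon$ and $0\le\lambda\le\varepsilon/R^2$. Let the positive integers $T,Q,d$ satisfy
$$T\le c_0\min\Big\{T^*,\ \frac{GR}{\varepsilon}\cdot\frac{\sqrt K}{\ln K}\Big\},\qquad d\ge C_0T^3\ln(2TKQ).\tag{4}$$

(a) There is a distribution on problems satisfying Assumption 1 under which every $(T,Q)$-algorithm has $P(\hat w)-P(w^*)\ge3\varepsilon$ with probability at least $1/2$.

(b) If also $K\ge4$ and $\ell R\le G$, the same conclusion holds when the oracle returns a global minimizer of (2) for every $\beta>0$.

If $K\ge\sqrt\kappa\ln^2\kappa$, then $\sqrt K/\ln K=\Omega(\kappa^{1/4})$. For such $K$, with $\lambda=0$, $\ell R^2\ge C_0\varepsilon$ and $T^*\ge1$, the optimal number of rounds in high dimension is therefore $\Theta(T^*)$.

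Part (b) shows that the exponent $5/4$ is not caused by the restriction $\beta>\ell$. In its instance, each loss is either convex or an explicit concave function known in advance.

### 3.3 Regularized and Asynchronous Cases

**Corollary 3** Let $\lambda>0$, $\varepsilon\le G^2/\lambda$ and $L=\infty$, and omit the bound on $\|w^*\|$ from Assumption 1. Expected error $\varepsilon$ is attainable in
$$O\Big(\min\Big\{\frac{G}{\sqrt{\lambda\varepsilon}}\Big(1+\frac\ell\lambda\Big)^{1/4},\ \frac{G^2}{\lambda\varepsilon}\Big\}\Big)$$
rounds. This order is optimal in high dimension if $\ell\ge C_0\lambda$ and $K\ge\sqrt{\ell/\lambda}\,\ln^2(\ell/\lambda)$.

Here the number of workers needed for optimality does not depend on $\varepsilon$.

In the asynchronous setting, the server issues jobs and receives one message per job. A job names a worker, carries any information the server has, and permits at most $Q$ oracle calls. Workers process their jobs in order. *Delay $\Delta$* means that the job producing message $\tau$ is issued just after message $\tau-\Delta$ arrives, or at the start if $\tau\le\Delta$. Thus $\Delta$ jobs are in flight, and keeping all workers busy requires $\Delta\ge K$.

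**Corollary 4** Let Assumption 1 hold with $\lambda=0$, $\ell R^2\ge C_0\varepsilon$, $T^*\ge C_0$ and $\Delta\ge K\ge\sqrt\kappa\ln^2\kappa$. In high dimension, the optimal number of messages for expected error $\varepsilon$ under delay $\Delta$ is $\Theta(\Delta T^*)$.

## A Proof of Theorem 1

The first lemma is the standard estimate for (3) [11, 15]. We prove it in the form used below.

**Lemma 5** Let $f$ be convex and $\Lambda$-smooth on a Euclidean space, and let $l_s$ be its linearization at $u_s$. If $g_s=\nabla f(u_s)+\delta_s$ in (3), then for every $x$,
$$A_nf(x_n)\le\sum_{s\le n}a_sl_s(x)+\frac12\|x-x_0\|^2+\sum_{s\le n}\big(a_s\langle\delta_s,x-v_{s-1}\rangle+a_s^2\|\delta_s\|^2\big).$$

**Proof** Put $b=v_s-v_{s-1}$. We have $x_s-u_s=a_sb/A_s$ and $\Lambda a_s^2\le A_s/2$. Smoothness and convexity give
$$A_sf(x_s)\le A_{s-1}f(x_{s-1})+a_sl_s(v_s)+\tfrac14\|b\|^2.$$
Moreover $l_s(v_s)=l_s(x)+\langle g_s-\delta_s,v_s-x\rangle$, and
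$$a_s\langle g_s,v_s-x\rangle=\tfrac12\|v_{s-1}-x\|^2-\tfrac12\|v_s-x\|^2-\tfrac12\|b\|^2,$$
$$-a_s\langle\delta_s,v_s-x\rangle\le a_s\langle\delta_s,x-v_{s-1}\rangle+a_s^2\|\delta_s\|^2+\tfrac14\|b\|^2.$$
The terms in $\|b\|^2$ cancel. Summing over $s$ proves the lemma. ∎

Let $P_\rho(c)=\min_w\{P(w)+\frac\rho2\|w-c\|^2\}$, with minimizer $p(c)$. Since $P$ is convex, $P_\rho$ is convex and $\rho$-smooth. It satisfies $\nabla P_\rho(c)=\rho(c-p(c))$ and $P_\rho(w^*)=P(w^*)$.

**Lemma 6** The point $\tilde w=\mathrm{Solve}(c,n)$ satisfies
$$P(\tilde w)+\frac\rho2\|\tilde w-c\|^2\le P_\rho(c)+\frac{8G^2}{\rho n^2},\qquad\|\rho(c-\tilde w)-\nabla P_\rho(c)\|\le\frac{4G}{n}.$$

**Proof** Since $\rho\ge2\ell$, the function $f_k=\phi_k+\frac\lambda2\|\cdot\|^2+\frac\rho2\|\cdot-c\|^2$ is $\rho/2$-strongly convex. Equip the space $\{\alpha:\sum_k\alpha_k=0\}$ with the inner product $\frac1K\sum_k\langle\alpha_k,\alpha_k'\rangle$, and define on it
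$$D(\alpha)=\frac1K\sum_k\min_w\{f_k(w)+\langle\alpha_k,w\rangle\}.$$
Then $D$ is concave and $2/\rho$-smooth. Substituting $w=p(c)$ shows $D\le P_\rho(c)$.

Solve runs (3) on $-D$ with exact gradients. The linearization of $D$ at $u_s$ is $\alpha\mapsto\frac1K\sum_k[f_k(w_k^s)+\langle\alpha_k,w_k^s\rangle]$. Put $\tilde w_k=\sum_sa_sw_k^s/A_n$, so that $\tilde w$ is the mean of the $\tilde w_k$. Lemma 5 and convexity of $f_k$ give, for every $\alpha$ in the space,
$$\frac1K\sum_k\big[f_k(\tilde w_k)+\langle\alpha_k,\tilde w_k\rangle\big]\le P_\rho(c)+\frac{\|\alpha\|^2}{2A_n}.\tag{5}$$

Let $\gamma_k$ be a subgradient of $\phi_k$ at $\tilde w$, let $\bar\gamma$ be their mean, and choose $\alpha_k=\bar\gamma-\gamma_k$. Then $\|\alpha\|\le G$. Averaging the inequalities
$$f_k(\tilde w_k)\ge f_k(\tilde w)+\langle\gamma_k+\lambda\tilde w+\rho(\tilde w-c),\ \tilde w_k-\tilde w\rangle$$
shows that the left side of (5) is at least $\frac1K\sum_kf_k(\tilde w)$. As $A_n\ge\rho n^2/16$, the first claim follows. The second follows from the first, because $P+\frac\rho2\|\cdot-c\|^2$ is $\rho$-strongly convex. ∎

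**Proof of Theorem 1** First suppose that the $J_s$ are independent and are never redrawn. By Lemma 6, $g^{(n)}\to\nabla P_\rho(u_s)$ and
$$\|g^{(2^jm)}-g^{(2^{j-1}m)}\|\le12G\,2^{-j}/m.$$
Conditionally on the past, the mean of $g_s$ therefore telescopes to $\nabla P_\rho(u_s)$. Its variance is at most
$$\sum_{j\ge1}\frac{144G^24^{-j}}{m^2\pi_j}=\frac{216G^2}{m^2}.$$
Apply Lemma 5 to $P_\rho$ with $x=w^*$, using $\sum_sa_s^2\le A_SS/(4\rho)$. Then apply Lemma 6 to the output. This gives
$$\mathbb E\,P(\hat w)-P(w^*)\le\frac{4\rho\|x_0-w^*\|^2}{S^2}+\frac{54G^2S}{\rho m^2}+\frac{8G^2}{\rho m^2}\le\frac\varepsilon2.\tag{6}$$

Since $\mathbb E\,2^{J_s}=4$, the event $\sum_s2^{J_s}\le8S$ has probability at least $1/2$. Redrawing conditions on this event, which at most doubles the expectation of the nonnegative error. The number of rounds is then at most $8mS+m$. The stated order follows from $S\le5\sqrt\kappa$ and $G/\sqrt{\rho\varepsilon}=GR/(\varepsilon\sqrt\kappa)$.

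For $\lambda=0$, accelerated gradient descent and the subgradient method have errors $O(LR^2/T^2)$ and $O(GR/\sqrt T)$ after $T$ rounds [14]. They attain the first and third terms of $T^*$. If the second term is the smallest, then $\kappa^{1/4}\le GR/\varepsilon$, so $\sqrt\kappa\le T^*$. ∎

## B Proof of Theorem 2

The instance consists of $N$ chains with $t$ links each. In every chain, a worker holds either the odd links or the even links, so crossing a chain takes order $t$ rounds. A concave piece hides the later chains until the end of the current chain is reached. For $G=R=\ell=1$ we will have $N\asymp\varepsilon^{-1/2}$ and $t\asymp\varepsilon^{-3/4}$.

### B.1 Assigning the Links

Worker $k$ receives a pattern $\sigma_k\in\{0,1\}^N$. A *subcube* of codimension $i$ is a subset of $\{0,1\}^N$ obtained by fixing $i$ coordinates.

**Lemma 7** Suppose that $K\ge C_1N\ln^2(2N)$ for a suitable absolute constant $C_1$, or that $N=1$ and $K\ge2$. Then there are patterns such that, for every subcube $\mathcal C$, every coordinate $j$ not fixed in $\mathcal C$ and every $b\in\{0,1\}$,
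$$\#\{k:\sigma_k\in\mathcal C,\ \sigma_{kj}\ne b\}\le3\,\#\{k:\sigma_k\in\mathcal C,\ \sigma_{kj}=b\}+\frac K{2N}.\tag{7}$$

**Proof** For $N=1$, split the workers as evenly as possible. Otherwise draw the patterns independently and uniformly, and put $i_0=\lceil\log_2(3N)\rceil$.

There are at most $(2N+1)^{i_0}$ subcubes of codimension at most $i_0$. Each contains at least $K/(6N)$ patterns in expectation. By Chernoff's bound, all these counts lie between $1/2$ and $3/2$ times their means, except with probability at most $2(2N+1)^{i_0}e^{-K/(72N)}$. This is less than $1$ for large $C_1$, so we can fix patterns for which all these bounds hold.

If the two halves of $\mathcal C$ in (7) have codimension at most $i_0$, their counts differ by a factor of at most $3$. Otherwise each half lies in a subcube of codimension $i_0$, and so contains at most $\frac32K2^{-i_0}\le K/(2N)$ patterns. ∎

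### B.2 The Losses

Fix such patterns and an integer $t\ge2$, and put $r=60N^{3/2}$. Let $e_{j,i}$, for $1\le j\le N$ and $0\le i\le t$, be orthonormal vectors in $\mathbb R^d$. Define
$$y_{j,i}=\sqrt t\,\langle e_{j,i},w\rangle\quad(i<t),\qquad y_{j,t}=\langle e_{j,t},w\rangle.$$
Let $\psi(y)$ equal $0$ for $y\le1$, $(y-1)^2/2$ for $1\le y\le2$, and $y-3/2$ for $y\ge2$. It is convex, $1$-Lipschitz and $1$-smooth, and $\psi(y)\ge y-3/2$. For $b\in\{0,1\}$, set
$$B_{j,b}=\frac1t\sum_{\substack{1\le i\le t\\ i\equiv b\ (\mathrm{mod}\ 2)}}\psi\big(t(y_{j,i-1}-y_{j,i})\big),\qquad z_j=\psi(y_{j,t}),\qquad Z=\frac1{2N}\sum_{j=1}^Nz_j.$$
Define the *branches*
$$\begin{aligned}U_{j,b}&=8B_{j,b}-4y_{j,0}+3z_j-20j+Z,\\ M_j&=-z_j-14-20j+Z,\\ V&=24t\big(\sqrt{1+\|w\|^2}-r\big)-41N.\end{aligned}$$
Only the $M_j$ can be non-convex. With independent shifts $\xi_0,\xi_j,\xi_j'$, uniform on $[0,1]$, the unscaled loss of worker $k$ is
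$$h_k(w)=\mathbb E_\xi\max\Big\{V+\xi_0,\ \max_j\,(U_{j,\sigma_{kj}}+\xi_j),\ \max_j\,(M_j+\xi_j')\Big\}.\tag{8}$$
The shifts serve only to make $h_k$ smooth. Write $\bar h=\frac1K\sum_kh_k$.

**Lemma 8**

1. Each $h_k$ is $24t$-Lipschitz, $1$-weakly convex and $O(t^2)$-smooth.
2. If $\|w\|\ge3r$, then $h_k(w)=V(w)+\frac12>0>h_k(0)$.
3. Some $w^\circ$ with $\|w^\circ\|\le r$ satisfies $\bar h(w^\circ)\le-21N-19$.
4. If $y_{N,t}\le1$, then $\bar h(w)\ge-20N-14$.

**Proof** *Part 1.* Each coordinate occurs in at most one link of a given parity. Hence each partial derivative of $U_{j,b}-Z$ in the variables $y_{j,i}$ is at most $8$ in absolute value. Also $\|\nabla Z\|\le1/(2\sqrt N)$. So $U_{j,b}$ and $M_j$ have Lipschitz constant at most $8\sqrt{t^2+1}+\frac12\le12t$, while $V$ is $24t$-Lipschitz. Every branch is $1$-weakly convex. Both properties are preserved by maxima and expectations.

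For smoothness, let $\Gamma(x)=\mathbb E\max_i(x_i+\eta_i)$ on $\mathbb R^{2N+1}$, with the $\eta_i$ independent and uniform on $[0,1]$. Its gradient is the probability vector with entries
$$\partial_i\Gamma(x)=\Pr\big[\eta_i>\max_{i'\ne i}(x_{i'}+\eta_{i'})-x_i\big].$$
These entries are Lipschitz. Almost everywhere, the Hessian is symmetric, with diagonal entries in $[0,1]$, nonpositive off-diagonal entries and zero row sums. Thus $\Gamma$ is $2$-smooth.

Now $h_k$ is $\Gamma$ composed with the vector of branches. Apart from $Z$, branches with different indices $j$ depend on orthogonal subspaces. The term $Z$ contributes at most $\sqrt{2N}\|\nabla Z\|\le1$ to the norm of the Jacobian. The Jacobian therefore has operator norm $O(t)$. Each branch is $O(t^2)$-smooth, so the chain rule shows that $h_k$ is $O(t^2)$-smooth.

*Part 2.* All shifted branches are negative at $0$. Those other than $V$ are therefore below $12t\|w\|$. For $\|w\|\ge3r$ we have $V-12t\|w\|\ge12tr-41N>0$.

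*Part 3.* Choose $w^\circ$ in the span of the $e_{j,i}$ with every $y_{j,i}=42N$. Then $1+\|w^\circ\|^2=1+3528N^3\le r^2$, every $B_{j,b}$ vanishes, and $z_j=42N-3/2$. Substitution shows that every branch is at most $-21N-20$.

*Part 4.* Here $z_N=0$ and $Z\ge0$, so $h_k\ge M_N\ge-20N-14$. ∎

### B.3 Convexity of the Average

**Lemma 9** The function $\bar h$ is convex.

**Proof** It suffices to prove convexity for each fixed $\xi$, used for all workers. Treat $z=(z_1,\dots,z_N)$ as a free variable in the branches. Let $H_k(w,z)$ be the maximum in (8), and let $H=\frac1K\sum_kH_k$. Every branch is jointly convex in $(w,z)$, so $H$ is convex. The set
$$\Omega=\{(w,z):z_j\ge\psi(y_{j,t})\text{ for all }j\}$$
is convex and is closed under increasing $z$.

We claim that on $\Omega$ the right derivative of $H$ in each $z_j$ is nonnegative. The function we want is then $\min\{H(w,z):(w,z)\in\Omega\}$, with the minimum taken over $z$. This is a partial minimum of a convex function over a convex set, and hence convex.

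To prove the claim, fix $(w,z)\in\Omega$ and $j$. Applying $\psi(y)\ge y-3/2$ to the links and then to $y_{j,t}$ gives
$$B_{j,0}+B_{j,1}\ge y_{j,0}-y_{j,t}-\tfrac32\ge y_{j,0}-z_j-3.$$
So some parity $b$ has $8B_{j,b}\ge4(y_{j,0}-z_j-3)$, which means $U_{j,b}\ge M_j+2$. Writing $\mu=M_j+\xi_j'$, we obtain
$$U_{j,b}+\xi_j>\mu.\tag{9}$$

The right derivative of $H_k$ in $z_j$ is the largest slope among the shifted branches attaining the maximum. The slope is $3+\frac1{2N}$ for $U_{j,\cdot}$, $-1+\frac1{2N}$ for $M_j$, $0$ for $V$, and $\frac1{2N}$ for every other branch. Call worker $k$ *bad* if $M_j$ is its only maximizing branch.

If $V+\xi_0\ge\mu$, no worker is bad and the claim holds. Otherwise $V$ attains the maximum for no worker. In that case let
$$\mathcal C=\{\sigma\in\{0,1\}^N:\ U_{i,\sigma_i}+\xi_i<\mu\ \text{ and }\ M_i+\xi_i'<\mu\ \text{ for all }i\ne j\}.$$
This set is empty or is a subcube in which coordinate $j$ is not fixed. By (9), every bad worker has $\sigma_k\in\mathcal C$ and $\sigma_{kj}\ne b$. Again by (9), every worker with $\sigma_k\in\mathcal C$ and $\sigma_{kj}=b$ attains its maximum at $U_{j,b}$. Therefore $K$ times the right derivative of $H$ is at least
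$$3\,\#\{k:\sigma_k\in\mathcal C,\ \sigma_{kj}=b\}-\#\{k:\sigma_k\in\mathcal C,\ \sigma_{kj}\ne b\}+\frac K{2N},$$
which is nonnegative by (7). ∎

### B.4 Progress in One Round

List the vectors $e_{j,i}$ lexicographically as $e_1,\dots,e_{\bar p}$, where $\bar p=N(t+1)$. Position $(j,i)$ is a *cut* for worker $k$ if $i<t$ and $i\equiv\sigma_{kj}\pmod2$. Equivalently, the worker does not hold the link from $y_{j,i}$ to $y_{j,i+1}$. The first cut is at position at most $2$, the last is at position at least $\bar p-2$, and consecutive cuts are at most $4$ apart. So any four consecutive positions contain a cut.

For a cut $p$, define $h_k^p$ by replacing $w$ with its projection onto $\mathrm{span}(e_1,\dots,e_p)$ in every branch of (8) except $V$. This function is $1$-weakly convex and does not depend on $e_{p+1},\dots,e_{\bar p}$. Put $\zeta=1/(2t^{3/2})$.

**Lemma 10** If $p$ is a cut for worker $k$, then $h_k=h_k^p$ on the open set
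$$O_p=\{w:\|w\|>3r\}\ \cup\ \{w:|\langle e_{p'},w\rangle|<\zeta\text{ for all }p'>p\}.$$

**Proof** On the first set both functions equal $V+\frac12$, by the proof of Lemma 8, part 2.

On the second set, let $p$ be position $(j,i)$. All later $y$-coordinates have absolute value below $1/(2t)$, both before and after the projection. So every link between two later coordinates vanishes, and $z_{j'}=0$ for $j'\ge j$. The worker does not hold the link crossing the cut. Hence its branches with index at most $j$ are unchanged by the projection.

Before and after the projection, every shifted branch with index greater than $j$ is at most
$$2-20(j+1)+Z<-14-20j+Z=M_j.$$
These branches do not affect the maximum. ∎

**Lemma 11** Let $4T\le Nt$ and $d\ge C_2(Nt)^3\ln(NtKQ)$ for a suitable absolute constant $C_2$. Choose the orthonormal vectors uniformly at random. Then any $(T,Q)$-algorithm for the losses $h_k$, with $\beta>1$, satisfies $\bar h(\hat w)\ge\bar h(w^\circ)+N$ with probability at least $1/2$.

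**Proof** Fix the random bits of the algorithm. For each worker $k$ and round $\tau\le T$, choose a cut $p(k,\tau)\in\{4\tau-3,\dots,4\tau\}$. Consider the *truncated run*, in which the calls of worker $k$ in round $\tau$ are answered for $h_k^{p(k,\tau)}$.

In this run, a point $x$ returned to worker $k$ in round $\tau$ depends only on $e_1,\dots,e_p$, where $p=p(k,\tau)$. This is because earlier rounds use smaller cuts, and within a round the worker sees only its own answers. Likewise, the output depends only on $e_1,\dots,e_p$ with $p=4T$.

Given $e_1,\dots,e_p$, each later vector is uniform on the unit sphere of their orthogonal complement. For any such point $x$, concentration on the sphere gives
$$\Pr[x\notin O_p]\le2\bar p\exp\Big(-\frac{(d-\bar p)\zeta^2}{18r^2}\Big).$$
There are at most $TKQ+1$ such points, and $r^2/\zeta^2=O((Nt)^3)$. For large $C_2$, all of them lie in their sets $O_p$ with probability at least $1/2$.

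On this event the true run equals the truncated run, by induction over the calls. Indeed, Lemma 10 shows that $h_k$ and $h_k^p$ agree near the truncated answer $x$, so their values and gradients at $x$ agree. For finite $\beta$, the point $x$ is also a local minimizer of the true subproblem. That subproblem is strongly convex, so $x$ is its unique minimizer.

Finally, $\hat w\in O_{4T}$ and $4T<\bar p$. So either $\|\hat w\|>3r$, or $y_{N,t}\le1$ at $\hat w$. Parts 2–4 of Lemma 8 give the claim. ∎

### B.5 Choice of Parameters

**Proof of Theorem 2** *Part (a).* For a small absolute constant $c_1\in(0,1)$, set
$$\nu=\min\Big\{\sqrt{\frac{\ell R^2}\varepsilon},\ \frac K{\ln^2K},\ T\Big\},\qquad N=\max\{1,\lfloor c_1\nu\rfloor\},\qquad t=\Big\lceil\frac{4T}N\Big\rceil.$$
Then $N\ge c_1\nu/2$, $t\ge4$ and $4T\le Nt\le5T$. Lemma 7 applies if $c_1$ is small enough. Define
$$\phi_k(w)=\frac{12\varepsilon}N\,h_k\Big(\frac{3r}R\,w\Big).\tag{10}$$
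The average is convex by Lemma 9. By Lemma 8, part 2, $P$ has a minimizer of norm at most $R$. By part 1, the weak convexity, Lipschitz and smoothness constants of $\phi_k$ are respectively
$$O\Big(\frac{\varepsilon N^2}{R^2}\Big),\qquad O\Big(\frac{\varepsilon T}{R\sqrt N}\Big),\qquad O\Big(\frac{\varepsilon T^2}{R^2}\Big).$$

If $C_0\ge c_1^{-2}$, then $N\le c_1\sqrt{\ell R^2/\varepsilon}$. So the first constant is at most $\ell$ for small $c_1$, and a call with $\beta>\ell$ rescales to a call to $h_k$ with $\beta>1$.

Condition (4) implies $T=O(\sqrt{c_0}\,GR\sqrt\nu/\varepsilon)$. In the case $\nu=T$, this uses the third term of $T^*$. Condition (4) also gives $T^2\le c_0^2LR^2/\varepsilon$. For $c_0$ small in terms of $c_1$, the other two constants are thus at most $G$ and $L$. Assumption 1 holds.

For large $C_0$, Lemma 11 applies. With probability at least $1/2$, the average loss at $\hat w$ exceeds that at $Rw^\circ/(3r)$ by at least $12\varepsilon$. The regularizer is nonnegative, and at the latter point it is at most $\lambda R^2/18\le\varepsilon$. This proves (a).

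*Part (b).* Carry out the construction for $K'=\lfloor K/2\rfloor\ge2$ workers. Let $q(w)=\frac12\|w\|^2$ for $\|w\|\le4r$, and $q(w)=4r\|w\|-8r^2$ otherwise. Give these workers the losses $h_k+q$, and give each remaining worker the loss $-\frac{K'}{K-K'}\,q$. The average is $\frac{K'}K\bar h$, where $K'/K\ge1/3$.

The function $h_k+q$ is locally convex on $\{\|w\|<4r\}$ by weak convexity, and on $\{\|w\|>3r\}$ by Lemma 8, part 2. It is therefore convex, and so is $h_k^p+q$. Their subproblems are strongly convex for every $\beta>0$. The answers of the remaining workers, with a fixed rule for ties, involve none of the hidden vectors. The proof of Lemma 11 therefore applies for all $\beta>0$.

Scale as in (10). The function $q$ is $1$-smooth, and after scaling it adds $O(\varepsilon N^2/R)=O(c_1^2\ell R)$ to the Lipschitz constant. Since $\ell R\le G$, Assumption 1 again holds for small $c_1$ and $c_0$. The error is at least $12\varepsilon/3-\varepsilon=3\varepsilon$. ∎

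## C Proofs of the Corollaries

**Proof of Corollary 3** The lower bound is Theorem 2 with $R=\sqrt{\varepsilon/\lambda}$.

For the upper bound, we use that the subgradient method with weighted averaging has error $O(G^2/(\lambda T))$ on (1) after $T$ rounds [10]. This gives the second term. Put $\kappa_0=1+8\ell/\lambda$ and $\varepsilon_0=G^2/(\lambda\sqrt{\kappa_0})$. If $\varepsilon\ge\varepsilon_0$, the second term is the smaller up to a constant, and we are done.

Otherwise, reach error $\varepsilon_0$ in $O(\sqrt{\kappa_0})$ subgradient rounds, and then halve the error repeatedly. A point $x_0$ with expected error at most $2\varepsilon'$ satisfies $\mathbb E\|x_0-w^*\|^2\le4\varepsilon'/\lambda$. Restart the main loop of Algorithm 2 at $x_0$, with target $\varepsilon'$ and $R^2=4\varepsilon'/\lambda$. The bound (6) is affine in $\|x_0-w^*\|^2$, so the proof of Theorem 1 gives expected error at most $\varepsilon'$.

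This stage costs $O(G\kappa_0^{1/4}/\sqrt{\lambda\varepsilon'}+\sqrt{\kappa_0})$ rounds, and the first term dominates because $\varepsilon'\le\varepsilon_0$. Summing the geometric series proves the claim. ∎

**Proof of Corollary 4** A round can be carried out within $K+\Delta\le2\Delta$ messages, by issuing one job to each worker and then idle jobs until all the answers arrive. This is the wait-and-collect scheme of [20]. Theorem 1 then gives the upper bound.

Conversely, split the messages into consecutive blocks of length $\Delta$. The jobs of a block depend only on messages of earlier blocks. An algorithm using $\Delta T$ messages is therefore a $(T,\Delta Q)$-algorithm, and Theorem 2 gives the lower bound. ∎
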